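\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\appsection}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\title{Distribution regression for pooled response data:\\ minimax rates and the arithmetic of pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk of estimating the conditional distribution of an individual response from pooled responses and individual covariates. The response is nonnegative with bounded conditional second moments. Its distribution is H\"older smooth in a covariate whose density on a cube is bounded above and away from zero, and the loss is the squared $L^2$ distance between distribution functions. No condition is placed on characteristic functions. Pools are disjoint, their averages are observed without error, and their sizes come from a fixed finite set of integers greater than one. If these sizes have a common divisor greater than one, as when they are all equal, the best rate from $N$ specimens is $1/\log N$. Otherwise the rate is polynomial, and we find it together with its logarithmic factors. In that case homogeneous pooling is rate optimal among all designs for estimation at a given covariate value, and random pooling is rate optimal for the risk integrated over the covariate. Each design loses a power of $N$ under the other criterion.
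\end{abstract}

\section{Introduction}
Many biomonitoring studies assay mixtures of specimens because one specimen does not supply enough material, and many economic data are released only as totals over small groups. The questions asked of such data often concern more than a mean. An exposure study may need the 95th percentile of a pollutant at each age, or the proportion of individuals above a safety level. Averaging preserves means but changes the shape of a distribution. One therefore has to ask how well the individual-level distribution can be recovered, and how the pools should be formed for this purpose.

Parametric methods recover the distribution through an assumed family such as the log-normal \citep{caudill, mitchell, liu}. Semiparametric and nonparametric regression for pooled responses with individual covariates has concentrated on the conditional mean \citep{lin, wang, mou}. In particular, \citet{wang} constructed three local polynomial estimators and showed that, for bounded pool sizes, the mean can be estimated at the same rate as from individual data. The closest nonparametric results on distributions are due to \citet{linton}, \citet{meister}, \citet{dz} and \citet{duval}, who recover a density from sums by taking roots of an empirical characteristic function. Linton and Whang also use groups of different sizes to remove a shared error term. The rates in this literature rest on conditions that keep the unknown characteristic function away from zero, and the setting with individual covariates and a choice of pooling design is not covered.

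Two designs are in common use. Random pooling ignores the covariates, while homogeneous pooling combines specimens with similar covariate values. Comparisons for linear regression \citep{ma}, prevalence curves \citep{dh} and nonparametric means \citep{wang} favor homogeneous pooling. Under either design, the pools are often given a common size.

We show that both practices need to be reconsidered when the target is the conditional distribution function $F_x(y)=P(Y\le y\mid X=x)$. Let $(X_i,Y_i)$, $i=1,\ldots,N$, be independent copies of $(X,Y)$, where $X$ has a density on $[0,1]^d$ that is bounded above and away from zero. We assume that $Y\ge0$ has bounded conditional second moments and that $x\mapsto F_x$ has H\"older smoothness $s$. Pool $j$ has $c_j$ members with covariates $\bX_j=(X_{j1},\ldots,X_{jc_j})$, and its assay returns $Z_j=c_j^{-1}\sum_kY_{jk}$. Pools are disjoint, and their sizes belong to a fixed finite set $\cC\subset\{2,3,\ldots\}$. Two integers govern the problem:
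\begin{equation}
c_0=\min\cC,\qquad c^*=\min\big\{c\in\cC:\ \gcd(\cC\cap[2,c])=1\big\}.
\end{equation}
The second exists only if $\gcd(\cC)=1$, and then $c^*>c_0$. For example, it equals $3$ for $\{2,3,4\}$ and $15$ for $\{6,10,15\}$.

The loss is $\|\hat F_x-F_x\|_2^2=\int\{\hat F_x(y)-F_x(y)\}^2dy$. This is the excess continuous ranked probability score. It is also twice the excess check loss of the estimated quantiles, integrated over all levels \citep{gneiting}. With individual data and $s\le1$ the minimax rate is $N^{-2s/(2s+d)}$ \citep{pic}. With pooled data and $\gcd(\cC)>1$, we prove that it is $1/\log N$. If $\gcd(\cC)=1$, it is $N^{-\gamma}$ times a power of $\log N$, where $\gamma$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\hline
 & Risk at a point $x$ & Risk integrated over $x$\\
\hline
Homogeneous pooling & $\dfrac{2s}{2c^*s+d}$ \ (optimal) & $\dfrac{2s}{2c^*s+d}$\\
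Random pooling & $\dfrac{2s}{c^*(2s+d)}$ & $\min\Big\{\dfrac{2s}{2c_0s+d},\dfrac1{c^*}\Big\}$ \ (optimal)\\[6pt]
\hline
\end{tabular}
\end{center}
Here ``optimal'' refers to all designs with disjoint pools of sizes in $\cC$, including sequential ones.

Sections~\ref{s:random} and \ref{s:homog} define the designs and construct estimators. Section~\ref{s:compare} states the minimax theorems and explains why the ranking of the designs depends on the risk. Section~\ref{s:disc} discusses the limits of the results. The proofs are in the appendices.

\section{Estimators under random pooling}
\label{s:random}
Given an ordered list of specimens, cut it into consecutive batches of $\sum_{c\in\cC}c$ specimens, and cut each batch into consecutive pools, one of each size in $\cC$. An incomplete last batch is left unused. Random pooling, denoted by $\cD_R$, applies this rule to the original list $1,\ldots,N$. In this section and the next we assume $\gcd(\cC)=1$. An estimator for the other case is given in Appendix~\ref{a:common}.

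\subsection{A common construction}
\label{s:construct}
Write $\phi_t(x)=E(e^{itY}\mid X=x)$ and $W_j(t)=\exp(itc_jZ_j)$. For a function $P$, let $P^{\otimes c}(x_1,\ldots,x_c)=\prod_kP(x_k)$. Then
\begin{equation}
E\{W_j(t)\mid X_1,\ldots,X_N\}=\phi_t^{\otimes c_j}(\bX_j).
\label{eq:product}
\end{equation}
At a given frequency, pools of size $c$ thus determine $\phi_t$ only up to multiplication by a $c$-th root of unity. We fit $\phi_t$ from the smallest pools and use the larger ones to select the root.

Divide $[0,1]^d$ into cubic cells of side $h$. Any prescribed side is rounded down so that $1/h$ is an integer. Choose a window $\Omega$, which is either one cell or all of $[0,1]^d$. Let $V$ be the space of complex functions on $\Omega$ that are polynomials of degree at most $p$ on each cell, where $p$ is the largest integer less than $s$. Put $M=\dim V$. The symbol $\|\cdot\|$ denotes the $L^2$ norm under the uniform probability distribution on $\Omega$ or on $\Omega^c$. Fix $B=B(p,d)$ such that the orthogonal projection onto $V$ of any function bounded by one is bounded by $B$.

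For $c\in\cC^*=\cC\cap[2,c^*]$, let $\cJ_c$ index the pools of size $c$ whose covariates all lie in $\Omega$. Put $n_c=|\cJ_c|$, $n=\min_{c\in\cC^*}n_c$ and $v=M/n$. Finally, for a constant $A\ge1$, let $\cP$ be the set of distribution functions on $[0,\infty)$ with second moment at most $A^2$. This set is compact in $\|\cdot\|_2$. We write $\phi_G$ for the characteristic function of $G\in\cP$.

If $n<2M$, report any fixed element of $\cP$. Otherwise proceed as follows, breaking ties measurably.
\begin{enumerate}
\item Let $\cN$ be a maximal $\sqrt v$-separated subset of $\{P^{\otimes c_0}:P\in V,\ \sup|P|\le B\}$. For each $t$, choose $\tilde P_t^{\otimes c_0}\in\cN$ to minimize
\[
\sum_{j\in\cJ_{c_0}}\big|W_j(t)-P^{\otimes c_0}(\bX_j)\big|^2 .
\]
\item For $c\in\cC^*\setminus\{c_0\}$, compute
\[
T_c=n_c^{-1}\sum_{j\in\cJ_c}W_j(t)\,\overline{\tilde P_t^{\otimes c}(\bX_j)} .
\]
Choose a $c_0$-th root of unity $\hat\omega$ to minimize $\max_c\big|T_c/|T_c|-\omega^c\big|$, with $0/0=1$. Set $\hat\phi_t=\hat\omega\tilde P_t$.
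\item With $t_0=v^{1/4}$, define for $x\in\Omega$
\begin{equation}
\hat F_x\in\mathop{\rm argmin}_{G\in\cP}\int_{|t|>t_0}|\hat\phi_t(x)-\phi_G(t)|^2\,t^{-2}\,dt .
\label{eq:invert}
\end{equation}
\end{enumerate}
The construction does not use the covariate density. The bandwidths and rates below are expressed through
\begin{equation}
h(c,k)=(N\log^cN)^{-1/(2cs+k)},\qquad \psi(c,k)=h(c,k)^{2s}.
\label{eq:rates}
\end{equation}

\subsection{The product-weighted estimator}
To estimate $F_x$ at a given point, take $\Omega$ to be the cell containing $x$ and use $h=h(c^*,c^*d)$. Pool $j$ then enters with weight $\prod_kI(X_{jk}\in\Omega)$. This is the product weight of \citet{wang}, with a uniform kernel on the cell.

\subsection{The cross-cell estimator}
To estimate the whole family $(F_x)$, take $\Omega=[0,1]^d$ and $h=h(c_0,d)$. Pools whose members lie in different cells are now retained, and at each frequency a single root of unity is selected for all cells together.

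\section{Estimators under homogeneous pooling}
\label{s:homog}
We consider two forms of homogeneous pooling. \emph{Stratified pooling} applies the batching rule of Section~\ref{s:random} separately within each cell of side $h(c^*,d)$, with the specimens of a cell listed in their original order. \emph{Sorted pooling}, for $d=1$, applies the rule to the list sorted by covariate value, as in \citet{wang}. The symbol $\cD_H$ stands for stratified pooling with any $d$ and $s$, or for sorted pooling with $d=1$ and $s\ge1$. Under either design we apply the construction of Section~\ref{s:construct} in each cell separately, with $h=h(c^*,d)$.

\section{Comparisons between different pooling designs}
\label{s:compare}
\subsection{Minimax risks}
The results require the following conditions, in which $s>0$ and $A\ge1$.
\begin{itemize}
\item[(C1)] $X$ has a density $f$ on $[0,1]^d$ with $0<f_0\le f\le f_1<\infty$.
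\item[(C2)] $Y\ge0$ and $E(Y^2\mid X=x)\le A^2$ for all $x$.
\item[(C3)] The map $x\mapsto1-F_x\in L^2(0,\infty)$ is $p$ times continuously differentiable. Its partial derivatives of orders $1,\ldots,p$ have norm at most $A$. Those of order $p$ (the map itself if $p=0$) are H\"older continuous with exponent $s-p$ and constant $A$.
\item[(C4)] $\cC$ is a fixed, finite, nonempty subset of $\{2,3,\ldots\}$. Pools are disjoint and have sizes in $\cC$. All covariates, pool memberships and pool averages are observed without error.
\end{itemize}
A \emph{design} $\cD$ is any rule for forming pools that satisfies (C4). It may use all covariates, external randomization and the results of earlier assays. It may use the sizes in any proportions and may leave specimens unused. With $\cF$ the class of families satisfying (C2) and (C3), define
\[
R_x(\cD)=\inf_{\hat F}\sup_{F\in\cF}E\|\hat F_x-F_x\|_2^2,\qquad
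R(\cD)=\inf_{\hat F}\sup_{F\in\cF}E\int_{[0,1]^d}\|\hat F_x-F_x\|_2^2\,dx .
\]
The relations $\lesssim$ and $\asymp$ hold for all large $N$, with constants depending only on $(s,d,A,f_0,f_1,\cC)$. The same applies to the generic constant $C$.

The first theorem covers every design with a common pool size.
\begin{them}
\label{th:gcd}
Assume (C1)--(C4) and $\gcd(\cC)>1$. For every $x\in[0,1]^d$,
\[
\inf_\cD R_x(\cD)\asymp\inf_\cD R(\cD)\asymp\frac1{\log N},
\]
and random pooling attains both rates. The lower bounds remain valid if $Y$ is known to lie in $[0,1]$, to be independent of $X$, and to have a characteristic function without real zeros.
\end{them}

The next two theorems treat coprime sizes. The rates $\psi$ are defined in (\ref{eq:rates}), and $\cD_H$ is as in Section~\ref{s:homog}.
\begin{them}
\label{th:point}
Assume (C1)--(C4) and $\gcd(\cC)=1$. For every $x\in[0,1]^d$,
\begin{itemize}
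\item[(i)] $\inf_\cD R_x(\cD)\asymp R_x(\cD_H)\asymp\psi(c^*,d)$;
\item[(ii)] $R_x(\cD_R)\asymp\psi(c^*,c^*d)$, and the product-weighted estimator attains this rate.
\end{itemize}
\end{them}

\begin{them}
\label{th:int}
Assume (C1)--(C4) and $\gcd(\cC)=1$. Then
\begin{itemize}
\item[(i)] $\inf_\cD R(\cD)\asymp R(\cD_R)\asymp\psi(c_0,d)+N^{-1/c^*}/\log N$, and the cross-cell estimator attains this rate;
\item[(ii)] $R(\cD_H)\asymp\psi(c^*,d)$.
\end{itemize}
\end{them}

Appendix~\ref{a:upper} proves the upper bounds and Appendix~\ref{a:lower} the lower bounds. All lower bounds use only responses in $[0,1]$.

As an illustration, take $s=2$ and $d=1$. With pairs alone, no design improves on $1/\log N$. A mixture of pairs and triples uses fewer assays, yet its rates are polynomial. Up to logarithms, homogeneous pooling gives $N^{-4/13}$ for both risks, while random pooling gives $N^{-4/15}$ at a point and $N^{-1/3}$ for the integrated risk.

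Two further consequences hold when $\gcd(\cC)=1$. The optimal integrated rate does not depend on $d$ as long as $d\le2s(c^*-c_0)$, apart from a logarithmic factor at equality. Also, pooling half of the specimens homogeneously and half at random gives one design that is rate optimal for both risks.

\subsection{Further remarks}
One example explains all three theorems. Let $w$ be a density whose characteristic function is supported in $[-1,1]$, and give an individual with covariate $x$ the density
\[
w(y)\big[1+2\,\mathrm{Re}\{z(x)e^{4iy}\}\big],
\]
where $z(x)$ is a small complex number. The total of a pool of size $c$ has a density of the same form, with $w$ replaced by $w^{*c}$ and $z(x)$ by $\prod_kz(X_{jk})$. Multiplying $z$ by a $c$-th root of unity does not change this product. Such nonuniqueness of convolution roots is classical \citep[Section XV.2a]{feller}, and a similar ambiguity between separated components causes instability in phase retrieval \citep{alaifari}. No such $w$ is supported on a half-line. However, a bounded response can imitate the example to the accuracy that $N$ observations resolve, at the price of shrinking its scale by $\log N$. This is the source of the logarithms in our rates.

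A pool of size $c$ carries information of order at most $|z|^{2c}$. The sizes below $c^*$ share a divisor, so they leave a phase undetermined. Under homogeneous pooling, each separated bump of $z$ has its own undetermined phase, which has to be found from the pools of size at least $c^*$ inside that bump. Under random pooling, the smallest pools link different bumps and reveal their relative phases. Only one phase remains for the whole covariate space, and all pools of size $c^*$ help to find it. These two tasks give the two terms of Theorem~\ref{th:int}(i).

At a single point the hardest case is one isolated bump. A pool is then informative only if every member lies in the bump, which is rare under random pooling. For the mean, \citet{wang} found that the product weight inflates the variance and that marginal integration avoids this loss. For the distribution at a point, Theorem~\ref{th:point}(ii) shows that no estimator improves on the rate obtained with the product weight.

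\section{Discussion}
\label{s:disc}
Under (C1)--(C4), the greatest common divisor of the pool sizes decides whether an individual-level distribution can be estimated at a polynomial minimax rate. When it can, the choice between random and homogeneous pooling depends on whether accuracy is needed on average or at a given covariate value. These are worst-case asymptotic statements. The exponents are small for large pools, and particular distributions may be much easier to estimate. Disjointness is essential, since the three overlapping pairs formed from three specimens reveal all three responses.

Our estimators are built to establish the rates, and they use $s$ and $A$. The cross-cell estimator searches a set whose size is exponential in $M$. Its first step is a noisy rank-one tensor completion problem, and related problems show evidence of computational barriers for tensors of order three or more \citep{barak}. We do not claim that its rate can be attained in polynomial time. Data-driven bandwidths, assay error and growing pool sizes are not treated here.

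\appendix
\appsection{Preliminary results}
\subsection{Fourier identities}
Let $\mu(dt)=t^{-2}dt$ on $\mathbb R$. The Fourier transform of $(1-G)I_{(0,\infty)}$ is $\{\phi_G(t)-1\}/(it)$. Plancherel's identity therefore gives, for distributions on $[0,\infty)$ with finite means,
\begin{equation}
2\pi\|G-G'\|_2^2=\int|\phi_G-\phi_{G'}|^2d\mu .
\label{eq:planch}
\end{equation}
On each cell $Q$, expand $x\mapsto1-F_x$ to order $p$ at the lower corner $x_Q$ and take Fourier transforms. By (C3), this gives $\phi_t=\Pi_t+r_t$, where $\Pi_t\in V$, $r_t(x_Q)=0$ and
\begin{equation}
\int|r_t(x)|^2\mu(dt)\lesssim h^{2s}\qquad(x\in Q).
\label{eq:taylor}
\end{equation}
If $s\ge1$, the remainder is Lipschitz on $Q$ with constant $O(h^{s-1})$, so
\begin{equation}
\int|r_t(x)-r_t(x')|^2\mu(dt)\lesssim h^{2s-2}|x-x'|^2\qquad(x,x'\in Q).
\label{eq:lip}
\end{equation}

\subsection{Small values of a characteristic function}
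The next lemma, a consequence of the classical logarithmic integral inequality, takes the place of a lower bound on $|\phi|$.
\begin{lem}
\label{l:log}
If $Y\ge0$ has characteristic function $\phi$, then $\int\log(1/|\phi|)\,d\mu\le\pi EY$.
\end{lem}
\begin{proof}
The function $z\mapsto Ee^{izY}$ is bounded and analytic in the upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values $\log|\phi|$ \citep[Theorem II.4.1]{garnett}. Together with Jensen's inequality, this gives for $\eta>0$
\[
-\eta EY\le\log Ee^{-\eta Y}\le\frac\eta\pi\int\frac{\log|\phi(t)|}{t^2+\eta^2}\,dt .
\]
Divide by $\eta$ and let $\eta\downarrow0$, using monotone convergence.
\end{proof}

Put $\rho(t)=\|\phi_t\|\le1$ and $\Gamma_c(u,\rho)=\min\{u^{1/c},\,u\rho^{2-2c}\}$.
\begin{lem}
\label{l:gamma}
If $c\in\cC$, $0<u\le1/2$ and $t_0\ge u^{1/4}$, then
\[
\int_{|t|>t_0}\Gamma_c\{u,\rho(t)\}\,\mu(dt)\lesssim u^{1/c}/\log(1/u).
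\]
\end{lem}
\begin{proof}
By Jensen's inequality, $\log\{1/\rho(t)\}$ is at most the average of $\log\{1/|\phi_t(x)|\}$ over $x\in\Omega$. Lemma~\ref{l:log} thus gives $\int\log(1/\rho)\,d\mu\le\pi A$. Hence the set $\{\rho\le u^{1/(16c)}\}$ has $\mu$-measure at most $16c\pi A/\log(1/u)$. On this set use $\Gamma_c\le u^{1/c}$. Outside it $\Gamma_c\le u^{7/8}$, which contributes at most $2u^{7/8}/t_0\le2u^{5/8}$. This is of smaller order because $c\ge2$.
\end{proof}

\subsection{Tensor powers}
\begin{lem}
\label{l:tensor}
For $c\in\cC$ and $P,P'\in L^2(\Omega)$,
\[
\|P^{\otimes c}-P'^{\otimes c}\|\asymp\max(\|P\|,\|P'\|)^{c-1}\min_{\omega^c=1}\|P-\omega P'\| .
\]
\end{lem}
\begin{proof}
The upper bound follows by telescoping, since $(\omega P')^{\otimes c}=P'^{\otimes c}$. For the lower bound, assume $1=\|P\|\ge\|P'\|$ and write $P'=zP+S$ with $S\perp P$. Then
\[
\|P^{\otimes c}-P'^{\otimes c}\|^2=1-2\,\mathrm{Re}\,z^c+(|z|^2+\|S\|^2)^c\ge|1-z^c|^2+|z|^{2c-2}\|S\|^2,
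\]
whereas $\min_\omega\|P-\omega P'\|^2=\min_\omega|z-\omega|^2+\|S\|^2\le4$. If $|z|\le1/2$, use $|1-z^c|\ge1/2$. Otherwise use $|1-z^c|=\prod_\omega|z-\omega|\gtrsim\min_\omega|z-\omega|$.
\end{proof}

\appsection{Proof of the upper bounds}
\label{a:upper}
\subsection{Properties of the designs}
Assume $\gcd(\cC)=1$ and fix a window $\Omega$. We condition on a $\sigma$-field $\cH$. It is trivial for the cross-cell estimator. It is generated by the cell labels of the covariates for the product-weighted estimator and for stratified pooling, and by all covariates for sorted pooling. Given $\cH$, the sets $\cJ_c$ are fixed and their pools are independent. Define
\[
\|g\|_{(c)}^2=n_c^{-1}\sum_{j\in\cJ_c}E\{|g(\bX_j)|^2\mid\cH\},
\]
and let $P_t$ be the orthogonal projection of $\phi_t$ onto $V$. We claim that the following hold for all $c\in\cC^*$, on an event in $\cH$ of probability $1-O(N^{-1})$.
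\begin{itemize}
\item[(P1)] $n\gtrsim Nh^{c^*d}$ for the product-weighted estimator under $\cD_R$, $n\gtrsim N$ for the cross-cell estimator, and $n\gtrsim Nh^d$ under $\cD_H$.
\item[(P2)] $\|P^{\otimes c}-P'^{\otimes c}\|_{(c)}\asymp\|P^{\otimes c}-P'^{\otimes c}\|$ for all $P,P'\in V$.
\item[(P3)] There are $\cH$-measurable numbers $b(t)\ge\|\phi_t-P_t\|$ such that $\int b^2d\mu\lesssim h^{2s}$ and
$\|\phi_t^{\otimes c}-P_t^{\otimes c}\|_{(c)}\lesssim b(t)\{\rho(t)+b(t)\}^{c-1}$.
\end{itemize}

First exclude sorted pooling. Property (P1) follows from Chernoff's bound, because the relevant binomial means exceed a positive power of $N$. Given $\cH$, the covariates of the retained pools are independent with density proportional to $f$ on $\Omega$. Hence $\|g\|_{(c)}\asymp\|g\|$ for every $g$, which gives (P2). Property (P3) holds with $b(t)=\|\phi_t-P_t\|\le\|r_t\|$, by Lemma~\ref{l:tensor} and (\ref{eq:taylor}).

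Now consider sorted pooling. Split $\Omega$ into $\ell$ equal intervals, where $\ell$ is a large constant. With probability $1-O(N^{-1})$, each contains between $f_0Nh/(2\ell)$ and $2f_1Nh/\ell$ covariates. For large $N$ each then contains order $Nh/\ell$ whole pools of every size, with constants free of $\ell$. This gives (P1).

Let $g=P^{\otimes c}-P'^{\otimes c}$. Since $g$ is a polynomial of bounded degree, $\|g\|_{(c)}\le\sup|g|\lesssim\|g\|$. Its restriction to the diagonal is $\bar g=P^c-P'^c=\prod_{\omega^c=1}(P-\omega P')$. By compactness, the norm of a product of $c$ polynomials of degree at most $p$ is comparable to the product of their norms. For distinct roots $\omega,\omega'$ we have
\[
\|P-\omega P'\|+\|P-\omega'P'\|\ge|\omega-\omega'|\max(\|P\|,\|P'\|).
\]
Thus all factors except the smallest have norm of order $\max(\|P\|,\|P'\|)$, and Lemma~\ref{l:tensor} gives $\|\bar g\|\gtrsim\|g\|$. If pool $j$ and a point $x$ lie in the same small interval, then $|g(\bX_j)-\bar g(x)|\le C\|g\|/\ell$. Averaging yields $\|g\|_{(c)}^2\ge C^{-1}\|\bar g\|^2-C\|g\|^2/\ell^2$, which proves (P2) once $\ell$ is large enough.

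For (P3), take $b(t)=\|\phi_t-P_t\|+\max_{X_i\in\Omega}|\phi_t(X_i)-P_t(X_i)|$. Since $\sup|P_t|\lesssim\rho(t)$, telescoping gives the bound on the tensor powers. Moreover, $b(t)\lesssim\|r_t\|+\max_i|r_t(X_i)|$. List the covariates in $\Omega$ as $x_1<x_2<\cdots$, and let $x_0$ be the left endpoint. The Cauchy--Schwarz inequality gives
\[
\max_i|r_t(x_i)|^2\le h\sum_i\frac{|r_t(x_i)-r_t(x_{i-1})|^2}{x_i-x_{i-1}} .
\]
By (\ref{eq:lip}), the $\mu$-integral of the right side is $O(h^{2s})$. With (\ref{eq:taylor}), this proves (P3).

\subsection{The error at one frequency}
\begin{lem}
\label{l:one}
Under (P2) and (P3), if $n\ge2M$, then
\[
E\{\|\hat\phi_t-\phi_t\|^2\mid\cH\}\lesssim b(t)^2+\Gamma_{c_0}\{M/n,\rho(t)\}+\Gamma_{c^*}\{1/n,\rho(t)\}.
\]
\end{lem}
\begin{proof}
We suppress the conditioning and write $\phi,\tilde P,b,\rho$ for $\phi_t,\tilde P_t,b(t),\rho(t)$. Put $\nu=\sqrt{M/n}$. In the first two parts $c=c_0$, and we follow the local entropy method of \citet{lecam} and \citet{birge}.

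\emph{Counting net points.} Choose $g_0=P_*^{\otimes c}\in\cN$ within $\nu$ of $P_t^{\otimes c}$. For $k\ge1$, put $\bar\rho=\max\{\|P_*\|,(k\nu)^{1/c}\}$. By Lemma~\ref{l:tensor}, every net point within $k\nu$ of $g_0$ can be written as $P^{\otimes c}$ with
\[
\|P-P_*\|\lesssim k\nu/\bar\rho^{\,c-1}\le\bar\rho .
\]
These representatives have norm $O(\bar\rho)$. By the same lemma, any two of them are at least $\nu/(C\bar\rho^{\,c-1})$ apart. A volume comparison in $V\cong\mathbb R^{2M}$ shows that there are at most $(Ck)^{2M}$ of them.

\emph{The least squares fit.} Let $\beta=\|g_0-\phi^{\otimes c}\|_{(c)}$, so that $\beta\lesssim\nu+b(\rho+b)^{c-1}$. For $g\in\cN$ put
\[
\Delta(g)=n_c^{-1}\sum_{j\in\cJ_c}\big\{|W_j-g(\bX_j)|^2-|W_j-g_0(\bX_j)|^2\big\}.
\]
By (\ref{eq:product}), $E\Delta(g)=\|g-\phi^{\otimes c}\|_{(c)}^2-\beta^2$. This is at least $\|g-g_0\|_{(c)}^2/2$ whenever $\|g-g_0\|_{(c)}\ge4\beta$. The summands are independent and bounded, and their average second moment is $O(\|g-g_0\|_{(c)}^2)$. For such $g$, Bernstein's inequality and (P2) give
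\[
P\{\Delta(g)\le0\}\le\exp(-n\|g-g_0\|^2/C).
\]
The minimizer satisfies $\Delta(\tilde P^{\otimes c})\le0$. For all integers $k$ above a constant, a union bound over shells therefore yields
\[
P\big\{\|\tilde P^{\otimes c}-g_0\|\ge\max(C\beta,k\nu)\big\}\le\sum_{m\ge k}(Cm)^{2M}e^{-m^2M/C}\le e^{-k}.
\]
Consequently $\|\tilde P^{\otimes c}-\phi^{\otimes c}\|\lesssim b(\rho+b)^{c-1}+\nu\xi$ for a random variable $\xi\ge1$ with $E\xi^2\lesssim1$.

Let $\omega_0$ minimize $\|\omega\tilde P-\phi\|$ over the $c_0$-th roots of unity, and call the minimum $\delta$. Lemma~\ref{l:tensor} gives
\[
\delta\max(\rho,\delta)^{c-1}\lesssim b\max(\rho,b)^{c-1}+\nu\xi .
\]
If the first term on the right is the larger, then $\delta\lesssim b$. Otherwise $\delta\lesssim\xi\min(\nu^{1/c},\nu\rho^{1-c})$. Hence
\begin{equation}
E\delta^2\lesssim b^2+\Gamma_{c_0}(M/n,\rho).
\label{eq:step1}
\end{equation}

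\emph{Selection of the root.} Condition also on the pools of size $c_0$, and put $P_1=\omega_0\tilde P$. Every choice of root gives an error of at most $3\delta+2\rho$. Let $C_1$ be a large constant. If $\rho\le C_1(\delta+b)$, the error is $O(\delta+b)$.

Suppose instead that $\rho>C_1(\delta+b)$. For $c\in\cC^*\setminus\{c_0\}$, (P2), (P3) and Lemma~\ref{l:tensor} give
\[
\sigma_c:=\|P_1^{\otimes c}\|_{(c)}\asymp\rho^c,\qquad\|\phi^{\otimes c}-P_1^{\otimes c}\|_{(c)}\le C\rho^c/C_1 ,
\]
with constants free of $C_1\ge2$. It follows that $|ET_c-\omega_0^c\sigma_c^2|\le C\sigma_c^2/C_1$, while $E|T_c-ET_c|^2\le\sigma_c^2/n$. For $C_1$ large enough, Chebyshev's inequality shows that
\begin{equation}
\max_c\big|T_c/|T_c|-\omega_0^c\big|<\sin(\pi/c_0)
\label{eq:phase}
\end{equation}
except with probability $O\{1/(n\rho^{2c^*})\}$.

If $\omega\ne\omega_0$ is another $c_0$-th root of unity, then $\gcd(\cC^*)=1$ implies that $\omega^c\ne\omega_0^c$ for some $c\in\cC^*\setminus\{c_0\}$. For this $c$ we have $|\omega^c-\omega_0^c|\ge2\sin(\pi/c_0)$. Thus (\ref{eq:phase}) forces $\hat\omega=\omega_0$, and the error equals $\delta$. Failure of (\ref{eq:phase}) adds at most a constant times
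\[
\rho^2\min\{1,1/(n\rho^{2c^*})\}\le\Gamma_{c^*}(1/n,\rho)
\]
to the mean squared error. Combining this with (\ref{eq:step1}) proves the lemma.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{th:point} and \ref{th:int}}
Let $u=\hat F_x-F_x$. Since $|u(y)|\le A^2/y^2$, splitting the integral at $y=1/t_0$ gives $\|u\|_1\le t_0^{-1/2}\|u\|_2+A^2t_0$. The frequencies $|t|\le t_0$ therefore contribute at most
\[
2t_0\|u\|_1^2\le4\|u\|_2^2+4A^4t_0^3
\]
to the right side of (\ref{eq:planch}). For the other frequencies, use (\ref{eq:invert}), $F_x\in\cP$ and the triangle inequality. We obtain
\begin{equation}
(2\pi-4)\|\hat F_x-F_x\|_2^2\le4\int_{|t|>t_0}|\hat\phi_t(x)-\phi_t(x)|^2\mu(dt)+4A^4t_0^3 .
\label{eq:inv}
\end{equation}
Average over $x\in\Omega$ and apply Lemmas~\ref{l:one} and \ref{l:gamma}. The latter applies to both $M/n$ and $1/n$, since $t_0=(M/n)^{1/4}$. On the event where (P1)--(P3) hold, $n/M$ exceeds a positive power of $N$. The conditional risk, averaged over $\Omega$, is then at most a constant times
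\begin{equation}
h^{2s}+\frac{(M/n)^{1/c_0}+n^{-1/c^*}}{\log N}.
\label{eq:master}
\end{equation}
If $\Omega$ is one cell, equivalence of norms on $V$, applied to $\hat\phi_t-\Pi_t$, gives
\[
|\hat\phi_t(x)-\phi_t(x)|\lesssim\|\hat\phi_t-\phi_t\|+\|r_t\|+|r_t(x)| .
\]
By (\ref{eq:taylor}) and (\ref{eq:inv}), the bound (\ref{eq:master}) then holds at each $x\in\Omega$. The loss never exceeds $2A$, so the exceptional event contributes $O(N^{-1})$.

For a single cell, $M$ is constant and $n^{-1/c^*}$ dominates the numerator in (\ref{eq:master}). By (P1), the risk is of order at most $h^{2s}+(Nh^k)^{-1/c^*}/\log N$, with $k=d$ under $\cD_H$ and $k=c^*d$ under $\cD_R$. At $h=h(c^*,k)$ both terms equal $\psi(c^*,k)$. This bound is uniform in $x$, so it also applies to the integrated risk.

For the cross-cell estimator, $M\asymp h^{-d}$ and $n\asymp N$. At $h=h(c_0,d)$, (\ref{eq:master}) has order $\psi(c_0,d)+N^{-1/c^*}/\log N$. \qed

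\subsection{Upper bound in Theorem~\ref{th:gcd}}
\label{a:common}
Let $c=c_0$. For $G,G'\in\cP$,
\[
\phi_G^c-\phi_{G'}^c=c\,(\phi_G-\phi_{G'})\chi,\qquad\chi=c^{-1}\sum_{k=0}^{c-1}\phi_G^k\phi_{G'}^{c-1-k}.
\]
Here $\chi$ is the characteristic function of a nonnegative variable with mean at most $cA$. Lemma~\ref{l:log} gives $\mu\{|\chi|\le e^{-\lambda}\}\le\pi cA/\lambda$ for every $\lambda>0$. Splitting (\ref{eq:planch}) along this set shows that
\begin{equation}
\|G-G'\|_2^2\le2cA/\lambda+e^{2\lambda}\|G^{*c}-G'^{*c}\|_2^2 ,
\label{eq:stab}
\end{equation}
where $G^{*c}$ is the distribution function of a sum of $c$ independent draws from $G$.

Use random pooling and cells of side $h=N^{-1/(2cd)}$. Let $Q$ be the cell containing $x$, and let $F_Q\in\cP$ be the distribution function of $Y$ given $X\in Q$. With probability $1-O(N^{-1})$, there are $n\gtrsim N^{1/2}$ pools of size $c$ inside $Q$. Given the cell labels, their totals are independent draws from $F_Q^{*c}$. Their empirical distribution function $\hat H$ satisfies $E\|\hat H-F_Q^{*c}\|_2^2\le cA/n$.

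Let $\hat F_x$ minimize $\|G^{*c}-\hat H\|_2$ over $G\in\cP$, and let it be any fixed element of $\cP$ if $n=0$. Then $E\|\hat F_x^{*c}-F_Q^{*c}\|_2^2\le4cA/n$. Taking $\lambda=(\log n)/4$ in (\ref{eq:stab}) gives $E\|\hat F_x-F_Q\|_2^2\lesssim1/\log N$. Finally, (C3) gives $\|F_Q-F_x\|_2\lesssim h^{\min(s,1)}$. Both bounds are uniform in $x$. \qed

\appsection{Proof of the lower bounds}
\label{a:lower}
\subsection{A family that is almost closed under pooling}
Put $L=8\log N$ and $\varepsilon=6N^{-2}$. Let $w$ be the probability density proportional to
\[
\frac{1-\cos y}{\pi y^2}\,e^{-y^2/L}\,I(|y|\le L),
\]
and let $\hat w$ be its characteristic function, which is real and even. The first factor is the Fej\'er density, with characteristic function $(1-|t|)_+$. As $N\to\infty$, the normalizing constant tends to one and $\hat w(t)\to(1-|t|)_+$ uniformly. Also $\|w\|_2\le1$ for large $N$.

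Before truncation and normalization, the Fourier transform is $E(1-|t+\zeta|)_+$ with $\zeta\sim N(0,2/L)$. This is at most $2e^{-L/4}$ for $|t|\ge2$, and truncation changes it by at most $e^{-L}$. Hence, for large $N$,
\begin{equation}
|\hat w(t)|\le\varepsilon\qquad(|t|\ge2).
\label{eq:gap}
\end{equation}
For complex $|z|\le1/8$ and $c\ge1$, define
\[
w_{c,z}(y)=w^{*c}(y)\Big[1+2\,\mathrm{Re}\big\{z\big(e^{4iy}-\hat w(4)^c\big)\big\}\Big].
\]
The bracket lies in $[1/2,3/2]$, and $w_{c,z}$ is a probability density. Let $G_z$ be the distribution function of $(1+U/L)/2$, where $U$ has density $w_{1,z}$. It is supported on $[0,1]$ and is affine in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$.

\begin{lem}
\label{l:family}
For $c\in\cC$, large $N$, and complex parameters of modulus at most $1/8$,
\begin{itemize}
\item[(i)] $\|w_{1,z_1}*\cdots*w_{1,z_c}-w_{c,z_1\cdots z_c}\|_1\lesssim\varepsilon\sqrt L$;
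\item[(ii)] the Kullback--Leibler divergence between $w_{c,z}$ and $w_{c,z'}$ is at most $32|z-z'|^2$;
\item[(iii)] $\|G_z-G_{z'}\|_2^2\asymp|z-z'|^2/L$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $u_\alpha(y)=w(y)e^{4i\alpha y}$ for $\alpha\in\{-1,0,1\}$. Up to an $L^1$ error $O(\varepsilon)$, $w_{1,z}$ equals $u_0+zu_1+\bar zu_{-1}$. Expand the convolution. Since $u_\alpha^{*c}(y)=w^{*c}(y)e^{4i\alpha y}$, the three unmixed terms sum to $w_{c,z_1\cdots z_c}$, up to $O(\varepsilon)$ in $L^1$.

Every other term contains a factor $u_\alpha*u_{\alpha'}$ with $\alpha\ne\alpha'$. At each $t$, (\ref{eq:gap}) bounds at least one of $|\hat w(t+4\alpha)|$ and $|\hat w(t+4\alpha')|$ by $\varepsilon$. Thus $\|u_\alpha*u_{\alpha'}\|_2\le2\varepsilon$. This convolution is supported on $[-2L,2L]$, so its $L^1$ norm is at most $4\varepsilon\sqrt L$. The remaining factors have $L^1$ norm one.

(ii) The two brackets differ by at most $4|z-z'|$ and are at least $1/2$. The chi-squared divergence is therefore at most $32|z-z'|^2$, and it bounds the Kullback--Leibler divergence.

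(iii) Put $\delta=z-z'$. The Fourier transform of $w_{1,z}-w_{1,z'}$ is
\[
D(t)=\delta\{\hat w(t+4)-\hat w(4)\hat w(t)\}+\bar\delta\{\hat w(t-4)-\hat w(4)\hat w(t)\},
\]
and $\|G_z-G_{z'}\|_2^2=(4\pi L)^{-1}\int|D|^2d\mu$. For $|t+4|\le1/2$ we have $|D(t)|\ge|\delta|/4$, which gives the lower bound. For the upper bound, $|D|\le4|\delta|$ everywhere. On $|t|\le1$ we also have $|D(t)|\le4|\delta|\min(\varepsilon,L|t|)$, by (\ref{eq:gap}) and because $w_{1,z}-w_{1,z'}$ has integral zero and support in $[-L,L]$. This range contributes $O(L\varepsilon|\delta|^2)$ to the integral.
\end{proof}

\subsection{A testing bound for every design}
For a function $z(\cdot)$ with $|z|\le1/8$, let $\mathbb P_z$ be the law of the data when $F_x=G_{z(x)}$. Suppose that the pools formed by a design always satisfy
\begin{equation}
\sum_j\Big|\prod_kz(X_{jk})-\prod_kz'(X_{jk})\Big|^2\le\Lambda,
\label{eq:Lambda}
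\end{equation}
where $\Lambda$ depends only on the covariates and the external randomization. Then the total variation distance satisfies
\begin{equation}
\mathrm{TV}(\mathbb P_z,\mathbb P_{z'})\le E\min(1,4\sqrt\Lambda)+o(1),
\label{eq:tv}
\end{equation}
uniformly in the design, $z$ and $z'$.

To see this, condition on the covariates and the randomization. Since pools are disjoint, the next rescaled pool total, given the past, has the convolution density in Lemma~\ref{l:family}(i). Replace this density at each step by $w_{c_j,\prod_kz(X_{jk})}$. By stepwise coupling, the law of the data changes by $O(N\varepsilon\sqrt L)=o(1)$ in total variation. Do the same for $z'$. The chain rule and Lemma~\ref{l:family}(ii) bound the Kullback--Leibler divergence between the two modified laws by $32\Lambda$. Pinsker's inequality gives (\ref{eq:tv}).

We combine (\ref{eq:tv}) with two standard bounds \citep[Chapter 2]{tsybakov}. If two hypotheses have total variation distance at most $1/2$ and their targets are at squared distance $\Delta$, the minimax risk is at least $\Delta/16$. Assouad's lemma gives $m\Delta/16$ when $m$ binary parameters separately control the target on $m$ disjoint regions, provided that changing any one parameter has these two properties.

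\subsection{Lower bound in Theorem~\ref{th:gcd}}
Let $q=\gcd(\cC)>1$ and $\omega=e^{2\pi i/q}$. Take the constant functions $z=1/8$ and $z'=\omega/8$. Every pool size is divisible by $q$, so (\ref{eq:Lambda}) holds with $\Lambda=0$. By Lemma~\ref{l:family}(iii), the targets are at squared distance of order $1/\log N$ at every $x$. This proves both lower bounds, with $Y\in[0,1]$ independent of $X$.

It remains to remove zeros of the characteristic functions. Let $\phi$ be the characteristic function of either law, and mix that law with a point mass at $y_0\in[0,1]$ of weight $\tau=N^{-2}$. A zero of $(1-\tau)\phi(t)+\tau e^{ity_0}$ requires $|\phi(t)|=\tau/(1-\tau)$. Since $|\phi|^2$ is real analytic and $\phi(0)=1$, this equation has at most countably many solutions, all nonzero. Each solution excludes at most countably many values of $y_0$, so some $y_0$ gives no zeros. The mixing changes the law of the data by at most $N\tau$ in total variation and the target by at most $\tau$ in $\|\cdot\|_2$. Both changes are negligible. \qed

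\subsection{Lower bounds in Theorems~\ref{th:point} and \ref{th:int}}
Let $q=\gcd\{c\in\cC:c<c^*\}$, so that $q\ge2$, and put $\omega=e^{2\pi i/q}$. If $c\in\cC$ and $\omega^c\ne1$, then $c\ge c^*$. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ supported on $[-1,1]^d$ with $\varphi(0)=1$. For each pair $(c,k)$ used below, set
\[
h=h(c,k),\qquad a=\eta\sqrt L\,h^s ,
\]
where $\eta>0$ is a small constant. Then $a\to0$ and
\begin{equation}
Nh^ka^{2c}=(8\eta^2)^c,\qquad a^2/L=\eta^2\psi(c,k).
\label{eq:calib}
\end{equation}
Consider any sum $z$ of bumps $a\theta_l\varphi\{(\cdot-x_l)/h\}$ with disjoint supports and $|\theta_l|=1$. Because $G_z$ is affine in $z$, Lemma~\ref{l:family}(iii) shows that $x\mapsto G_{z(x)}$ belongs to $\cF$ when $\eta$ is small. In each case below, (\ref{eq:tv}) and (\ref{eq:calib}) make the relevant total variation distances at most $1/2$ for small $\eta$ and large $N$.

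\emph{Risk at a point.} Compare $z=a\varphi\{(\cdot-x)/h\}$ with $z'=\omega z$. A pool contributes to (\ref{eq:Lambda}) only if its size is at least $c^*$ and all its covariates lie in the support of $z$. It then contributes at most $4a^{2c^*}$. Under any design, the number of such pools is at most the number of covariates in the support, whose mean is $O(Nh^d)$. Under random pooling, the mean number of such pools is $O(Nh^{c^*d})$. The squared separation at $x$ has order $a^2/L$. Taking $(c,k)=(c^*,d)$ and $(c^*,c^*d)$ proves the lower bounds in Theorem~\ref{th:point}(i) and (ii), respectively.

\emph{Integrated risk under any design.} First take $(c,k)=(c^*,0)$ and compare the constants $z=a$ and $z'=\omega a$. We may use $\Lambda=4Na^{2c^*}$. This gives a lower bound of order $\psi(c^*,0)=N^{-1/c^*}/\log N$.

Next take $(c,k)=(c_0,d)$. Choose $m\asymp h^{-d}$ centers $x_l$ on a grid of spacing $4h$, so that all bumps lie inside $[0,1]^d$, and let
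\begin{equation}
z_\theta(x)=a\sum_{l=1}^m\theta_l\,\varphi\{(x-x_l)/h\},\qquad\theta\in\{1,\omega\}^m .
\label{eq:cube}
\end{equation}
Changing $\theta_l$ affects only pools with a member in the support of bump $l$, and each contributes at most $4a^{2c_0}$ to (\ref{eq:Lambda}). We may therefore choose $\Lambda$ with $E\Lambda\lesssim Nh^da^{2c_0}$. The integrated squared separation on that support has order $h^da^2/L$. Assouad's lemma gives a lower bound of order $\psi(c_0,d)$, which completes Theorem~\ref{th:int}(i).

\emph{Integrated risk under homogeneous pooling.} Use (\ref{eq:cube}) with $(c,k)=(c^*,d)$. Under stratified pooling, every pool has diameter at most $h$ in the maximum norm. Under sorted pooling the same holds with probability tending to one, because every interval of length $h$ in $[0,1]$ then contains more than $\max\cC$ covariates. Set $\Lambda=\infty$ outside this event.

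On the event, no pool meets two of the supports, which are at least $2h$ apart. A pool with a nonzero product therefore lies inside one support, say that of bump $l$, and its product depends on $\theta$ only through $\theta_l^{c_j}$. Changing $\theta_l$ thus affects only pools of size at least $c^*$ inside that support. We may take $\Lambda$ to be $4a^{2c^*}$ times the number of covariates there, a quantity with mean $O(Nh^da^{2c^*})$. Assouad's lemma gives a lower bound of order $\psi(c^*,d)$, which proves Theorem~\ref{th:int}(ii). \qed

\end{document}
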